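# Positive Definite Sparse Covariance Estimation via Rank-One Dual Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many uses of a sparse covariance estimate require it to be positive definite. We study the cost of solving the positive definite sparse covariance estimation (PDSCE) problem of Rothman (2012), which enforces this with a logarithmic barrier. In dimension $d$ and with condition number $\kappa$, the dual proximal gradient method (DPGM) of Li, Xia, and Zhao (2026) takes $\widetilde O(d^3\kappa)$ operations. Nesterov acceleration lowers this to $\widetilde O(d^3\sqrt\kappa)$. We give a randomized method that takes $\widetilde O(d^3+d^{2.5}\sqrt\kappa)$ operations, by replacing most eigendecompositions with rank-one updates. The guarantee holds in mean square and in exact arithmetic, for every sample covariance matrix, all nonnegative penalty weights, and every positive barrier parameter. If eigendecompositions and matrix products are charged $d^\omega$ operations, the cost is $\widetilde O(d^\omega+d^{1+\omega/2}\sqrt\kappa)$, against $\widetilde O(d^\omega\sqrt\kappa)$ for accelerated DPGM. We also give instances on which DPGM with momentum in $[0,1]$ and step sizes at most $4$ needs $\Omega(\sqrt\kappa)$ iterations.

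## 1 Introduction

Principal component analysis, discriminant analysis, and portfolio selection all start from an estimated covariance matrix. When variables outnumber observations, the sample covariance matrix is singular and inaccurate, so some structure has to be imposed.

Thresholding exploits sparsity (Bickel and Levina 2008), but it can return an indefinite matrix. Rothman (2012) obtained sparsity and positive definiteness together from the PDSCE problem

$$\min_{\Sigma\succ0}\ F(\Sigma):=\tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}$$

Throughout, $S\succeq0$ is a $d\times d$ matrix, $W$ is symmetric with nonnegative entries, and $\tau>0$.

Problem (1) has been solved by block coordinate minimization (Rothman 2012), a proximal Newton method (Kyrillidis et al. 2014), and a proximal gradient method (Wei and Zhao 2023). Li, Xia, and Zhao (2026) analyzed DPGM, which runs projected gradient ascent on the dual; see also Li and Zhao (2025). Their main result, Theorem 5, bounds its iteration count by $O(L\mu^{-1}\log(1/\epsilon))$, where $L/\mu$ is a condition number. Standard acceleration replaces this number by its square root. In both cases, each iteration computes a full eigendecomposition.

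We show that most of these eigendecompositions can be avoided. The condition number is set by the smallest eigenvalue that an iterate can have, and only a few eigenvalues can be that small at once. Rank-one updates of nearly quadratic cost can handle those directions. For a parameter $\kappa\le 2L/\mu$, we prove the following results in exact arithmetic.

- With $O(\kappa)$ randomized rank-one updates inserted in each iteration, DPGM reduces the expected dual gap by an absolute constant factor per eigendecomposition (Theorem 4).
- An accelerated version reaches relative root-mean-square error $\epsilon$ in $\widetilde O(d^3+d^{2.5}\sqrt\kappa)$ operations from any feasible dual point (Theorem 5 and Corollary 6). Up to logarithms, this improves the accelerated bound by a factor of $\min\{\sqrt d,\sqrt\kappa\}$.
- A sharper analysis of accelerated DPGM cannot give the same bound. With momentum in $[0,1]$ and step sizes at most $4$, it can need $\Omega(\sqrt\kappa)$ iterations to halve the dual error (Proposition 7).

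All proofs are in the Appendix.

## 2 Preliminaries

### Notations

The eigenvalues of a symmetric matrix $X$ are $\lambda_1(X)\ge\dots\ge\lambda_d(X)$. We write $\|X\|_2$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\|X\|_1$, $\|X\|_\infty$ for the entrywise norms. Scalar functions act on symmetric matrices through their eigenvalues. In particular, $x_+=\max\{x,0\}$, and $X_+$ is the projection of $X$ onto the positive semidefinite cone. The notation $\widetilde O$ hides logarithmic factors in $d$, $\kappa$, and $1/\epsilon$.

### The dual problem

Let $J_\tau(x)=\frac12\big(x+\sqrt{x^2+4\tau}\big)$, so that

$$J_\tau(x)J_\tau(-x)=\tau,\qquad J_\tau(x)-J_\tau(-x)=x. \tag{2}$$

Let $\mathcal B=\{\Gamma=\Gamma^\top:|\Gamma_{ij}|\le W_{ij}\}$, and let $\mathcal P_W$ be the projection onto $\mathcal B$. As derived by Li, Xia, and Zhao (2026), the dual of (1) is to maximize over $\mathcal B$ the function

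$$h(\Gamma)=\min_{\Sigma\succ0}\big\{\tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\langle\Gamma,\Sigma\rangle\big\}.$$

Its gradient is $\nabla h(\Gamma)=J_\tau(S-\Gamma)$. The primal and dual solutions satisfy $\widehat\Sigma=J_\tau(S-\widehat\Gamma)$.

### Cost model

We work in exact real arithmetic and, as in the analysis of DPGM, treat eigendecompositions as exact. A *dense operation* is a symmetric eigendecomposition or a product of two $d\times d$ matrices. We charge it $T\ge d^2$ arithmetic operations, with $T=O(d^3)$ by default. A *light operation* is one of cost $O(d^2)$, such as a matrix–vector product or an application of $\mathcal P_W$.

## 3 Eigenvalue Bounds for the Dual Iterates

Li, Xia, and Zhao (2026) confine the eigenvalues of the primal iterates to $[\alpha,\beta]$, where

$$\alpha=J_\tau\big(\lambda_d(S)-d\|W\|_\infty\big),\qquad \beta=J_\tau\big(\lambda_1(S)+d\|W\|_\infty\big).$$

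Their constants are $L=1+\tau/\alpha^2$ and $\mu=1+\tau/\beta^2$. We bound all eigenvalues jointly instead. Define

$$R=\big(\|W\|_F-\lambda_d(S)\big)_+,\qquad \kappa=1+\frac{R^2}{\tau},\qquad Z_\Gamma=J_\tau(\Gamma-S)=\tau\,\nabla h(\Gamma)^{-1}.$$

**Lemma 1.** *Every $\Gamma\in\mathcal B$ satisfies*

$$\|(Z_\Gamma-\sqrt\tau I)_+\|_F\le R.$$

*The map $J_\tau$ is $1$-Lipschitz in the Frobenius norm, and $h$ is $\frac1{3\kappa}$-strongly concave on $\mathcal B$. Moreover, $\kappa\le 2L/\mu$.*

Thus $\lambda_i(Z_\Gamma)\le\sqrt\tau+R/\sqrt i$. A condition number uses this bound only for $i=1$, whereas our analysis uses the whole spectrum.

## 4 Existing Algorithms for PDSCE

Li, Xia, and Zhao (2026) compare the primal methods in detail. Table 1 compares the dual methods, with the earlier ones also given the benefit of the parameter $\kappa$.

| Method | Dense operations | Total cost, $T=d^3$ | Total cost, $T=d^\omega$ |
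|---|---|---|---|
| DPGM | $\kappa$ | $d^3\kappa$ | $d^\omega\kappa$ |
| Accelerated DPGM | $\sqrt\kappa$ | $d^3\sqrt\kappa$ | $d^\omega\sqrt\kappa$ |
| Algorithm 1 | $1$ | $d^3+d^2\kappa$ | $d^\omega+d^2\kappa$ |
| Algorithm 2 | $1+d\sqrt{\kappa/T}$ | $d^3+d^{2.5}\sqrt\kappa$ | $d^\omega+d^{1+\omega/2}\sqrt\kappa$ |

Table 1: Worst-case bounds, up to logarithmic factors.

### Gradient and Newton methods

Accelerated DPGM is the fast dual proximal gradient method of Beck and Teboulle (2014), with restarts. Its bound follows from Lemma 1 and standard theory (Nesterov 2018). It is the best global first-order bound for (1) that we know of.

Interior-point methods depend only logarithmically on conditioning, but they solve linear systems in $\Theta(d^2)$ unknowns. They can be preferable when $\kappa$ is a high power of $d$, and we claim no improvement over them in that range.

### Rank-one methods

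Rank-one updates for log-determinant objectives go back to experimental design (Fedorov 1972). The closest precedent for our update is the rank-one descent of Darmwal and Rajawat (2026), which maintains a factorization of a positive definite iterate at quadratic cost. Garber (2026) obtains a global linear rate over the spectrahedron from extreme eigenvectors, with a constant that depends on the rank and the smallest nonzero eigenvalue of the solution.

We also borrow the randomly started power method (Kuczyński and Woźniakowski 1992), the random choice of an inner iterate (Johnson and Zhang 2013), and proximal point acceleration (Güler 1992; Lin, Mairal, and Harchaoui 2018). The new ingredient is Lemma 3, which shows that rank-one updates make progress wherever a DPGM step does not.

## 5 Proposed Method: Rank-One DPGM

Dividing $S$, $W$, and all variables by $\sqrt\tau$ gives $\tau=1$ and leaves $\kappa$ unchanged. We use this normalization for Algorithm 1 and Lemmas 2 and 3. For $\Gamma\in\mathcal B$ and $Z\succ0$, let

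$$\Phi(\Gamma,Z)=\tfrac12\|S+Z-\Gamma\|_F^2-\log\det Z,$$

$$\psi(\Gamma)=\min_{Z\succ0}\Phi(\Gamma,Z),\qquad \Psi(Z)=\min_{\Gamma\in\mathcal B}\Phi(\Gamma,Z).$$

The two minima are attained at $Z_\Gamma$ and at $\Gamma_Z:=\mathcal P_W(S+Z)$. By (2), $\nabla\psi=-\nabla h$, so $\psi+h$ is constant. Also by (2), $S+Z_\Gamma=\Gamma+\nabla h(\Gamma)$. Alternating minimization of $\Phi$ is therefore DPGM with unit step size. Our method improves $Z$ between the two minimizations.

### The rank-one step

We store $Z$, $Z^{-1}$, and a square matrix $K$ with $K^\top(I+Z^{-1})K=I$. Put

$$M=\nabla\Psi(Z)=S+Z-\Gamma_Z-Z^{-1},\qquad A=K^\top MK.$$

The matrix $A$ is only applied to vectors and is never formed. With $p=\lceil\log_2(2\sqrt d)\rceil$, one step is as follows.

1. Draw $\zeta$ uniformly from $\{\pm1\}^d$. If $A\zeta=0$, leave $Z$ unchanged. Otherwise, let $x$ and $y$ be the unit vectors along $A^{p-1}\zeta$ and $A^p\zeta$.
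2. Normalize the nonzero vectors among $x\pm y$, and let $\xi$ be the one with the larger value of $|\xi^\top A\xi|$.
3. Let $\eta$ be $\frac12\xi^\top A\xi$ clipped to $[-\frac12,\frac12]$, and let $u=K\xi$. Replace $Z$ by $Z-\eta uu^\top$.

> **Algorithm 1: Rank-one DPGM**
>
> **Input:** $S,W,\tau$, a point $\Gamma_0\in\mathcal B$, and an iteration count $s$.
>
> Rescale to $\tau=1$ and set $m=\lceil22000\,\kappa\rceil$. For $t=0,\dots,s-1$:
>
> 1. Compute $Z=Z_{\Gamma_t}$, $Z^{-1}$, and $K=(I+Z^{-1})^{-1/2}$ from one eigendecomposition.
> 2. Draw $j$ uniformly from $\{0,\dots,m-1\}$ and take $j$ rank-one steps.
> 3. Set $\Gamma_{t+1}=\mathcal P_W(S+Z)$.
>
> **Output:** $\Gamma_s$, in the original scale.

### Acceleration

Adding a quadratic proximal term to (1) gives another PDSCE problem with a smaller $\kappa$. Algorithm 2 solves a sequence of these problems. It projects the momentum variable so that every subproblem has positive semidefinite data.

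> **Algorithm 2: Accelerated rank-one DPGM**
>
> **Input:** $S,W,\tau$, a point $\Gamma_0\in\mathcal B$, and a parameter $q\ge1$.
>
> Set $Q=\max\{2,\kappa/q\}$, $\theta=Q^{-1/2}$, and $s=\lceil200\ln(32\kappa)\rceil$. Set $X_0=V_0=J_\tau(S-\Gamma_0)$ and $\Theta_0=\Gamma_0/Q$. For $k=0,1,\dots$:
>
> 1. Set $Y_k=(X_k+\theta V_k)/(1+\theta)$ and $S_k=(S+(Q-1)Y_k)/Q$.
> 2. Obtain $\Theta_{k+1}$ by $s$ iterations of Algorithm 1 on $(S_k,W/Q,\tau/Q)$, started at $\Theta_k$.
> 3. Set $X_{k+1}=J_{\tau/Q}(S_k-\Theta_{k+1})$.
> 4. Set $V_{k+1}=\big((1-\theta)V_k+\theta Y_k-(Y_k-X_{k+1})/\theta\big)_+$.
>
> **Output:** $\Gamma_k=Q\Theta_k$ and $\Sigma_k=J_\tau(S-\Gamma_k)$.

**Computation Costs.** After a rank-one step, the new inverse is $Z^{-1}+cww^\top$, where $w=Z^{-1}u$ and $c=\eta/(1-\eta u^\top w)$. A valid new factor is $K(I+cvv^\top)^{-1/2}$ with $v=K^\top w$, which is a rank-one modification of $K$. A rank-one step thus takes $O(\log 2d)$ light operations. An iteration of Algorithm 1 takes $O(1)$ dense and $O(\kappa\log2d)$ light operations.

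## 6 Convergence Analysis

Let $\Phi^\star=\min\Phi$. For $Z\succ0$, define

$$G(Z)=\Psi(Z)-\Phi^\star,\qquad \Delta(Z)=\Psi(Z)-\psi(\Gamma_Z),\qquad a(Z)=\|A\|_2.$$

Here $G$ is the optimality gap and $\Delta$ is the decrease obtained from the next eigendecomposition, so $0\le\Delta\le G$. Since $K$ is determined up to a right orthogonal factor, $a(Z)$ and $\|A\|_F$ do not depend on its choice. We first bound the progress of a rank-one step.

**Lemma 2.** *Let $\tau=1$. A rank-one step from $Z\succ0$ preserves positive definiteness and never increases $\Psi$. The expected decrease of $\Psi$ is at least $\frac3{256}\min\{a(Z),1\}^2$.*

The next lemma bounds the gap by the two kinds of progress.

**Lemma 3.** *Let $\tau=1$. For every $Z\succ0$,*

$$G(Z)\le33\,\Delta(Z)+128\,R^2\min\{a(Z),1\}^2.$$

So either a DPGM step removes a constant fraction of the gap, or a rank-one step removes an $\Omega(1/\kappa)$ fraction in expectation. This holds on the entire cone, however far $Z$ is from the solution.

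**Theorem 4.** *Let $S\succeq0$, $\tau>0$, and $\Gamma_0\in\mathcal B$. The iterates of Algorithm 1 satisfy*

$$\mathbb E\big[h(\widehat\Gamma)-h(\Gamma_{t+1})\mid\Gamma_t\big]\le\tfrac{65}{66}\big(h(\widehat\Gamma)-h(\Gamma_t)\big),$$

$$\mathbb E\|\Gamma_t-\widehat\Gamma\|_F^2\le3\kappa\left(\tfrac{65}{66}\right)^t\|\Gamma_0-\widehat\Gamma\|_F^2.$$

The rate per eigendecomposition is now an absolute constant, in place of the factor $(L-\mu)/(L+\mu)$ of DPGM. Acceleration then reduces the number of light operations, which gives our main result.

**Theorem 5.** *Let $S\succeq0$, $\tau>0$, $\Gamma_0\in\mathcal B$, and $q\ge1$. For all $k\ge0$, Algorithm 2 produces $\Gamma_k\in\mathcal B$ and $\Sigma_k\succ0$ with $\|\Sigma_k-\widehat\Sigma\|_F\le\|\Gamma_k-\widehat\Gamma\|_F$ and*

$$\big(\mathbb E\|\Gamma_k-\widehat\Gamma\|_F^2\big)^{1/2}\le24\,\kappa^{3/2}\Big(1-\frac1{4\sqrt Q}\Big)^k\|\Gamma_0-\widehat\Gamma\|_F,$$

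*where $Q=\max\{2,\kappa/q\}$. Each iteration uses $O(\log2\kappa)$ dense operations and $O(q\log2d\,\log2\kappa)$ light operations.*

The parameter $q$ trades one kind of operation for the other. Balancing their costs gives the total.

**Corollary 6.** *In Theorem 5, take $q=T/d^2$ and let $\epsilon\in(0,1)$. The root-mean-square errors of $\Gamma_k$ and $\Sigma_k$ are at most $\epsilon\|\Gamma_0-\widehat\Gamma\|_F$ after*

$$O\Big(\big(T+d\sqrt{T\kappa}\big)\log(2d)\,\log(2\kappa)\,\log\frac{2\kappa}{\epsilon}\Big)$$

*arithmetic operations. This is $\widetilde O(d^3+d^{2.5}\sqrt\kappa)$ for $T=O(d^3)$, and $\widetilde O(d^\omega+d^{1+\omega/2}\sqrt\kappa)$ for $T=d^\omega$.*

For example, suppose all weights are at most $\rho$. Then $R\le\rho d$, and the cost is $\widetilde O(d^3+d^{3.5}\rho/\sqrt\tau)$. Suppose also that $\tau$ is fixed and $\rho=O(\sqrt{\log d/n})$, with the sample size $n$ proportional to $d$. The cost is then $\widetilde O(d^3)$ for every $S\succeq0$. The corresponding bounds for DPGM and accelerated DPGM are $\widetilde O(d^4)$ and $\widetilde O(d^{3.5})$.

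## 7 A Worst-Case Example

We now check that accelerated DPGM can really take order $\sqrt\kappa$ iterations on (1). Consider

$$\Upsilon_k=\Gamma_k+\beta_k(\Gamma_k-\Gamma_{k-1}),\qquad \Gamma_{k+1}=\mathcal P_W\big(\Upsilon_k+\eta_k\nabla h(\Upsilon_k)\big), \tag{3}$$

with $\Gamma_{-1}=\Gamma_0$, $\beta_k\in[0,1]$, and $\eta_k\in(0,4]$. This includes unit-step accelerated DPGM with arbitrary restarts. It also includes DPGM with the optimal step size $2/(L^{-1}+\mu^{-1})$ of Li, Xia, and Zhao (2026), since $\mu\le2$. Line searches that take steps longer than $4$ are not covered.

**Proposition 7.** *Let $d\ge40$ be a multiple of $4$, let $\rho,\tau>0$, and let $W=\rho(\mathbf1\mathbf1^\top-I)$. There exist $S\succeq0$ and $\Gamma_0\in\mathcal B$, with $\kappa=1+\rho^2d(d-1)/\tau$, such that every method of the form (3) satisfies*

$$\|\Gamma_k-\widehat\Gamma\|_F\ge\tfrac12\|\Gamma_0-\widehat\Gamma\|_F>0\qquad\text{for all }k\le\sqrt{\kappa-1}/230.$$

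With one eigendecomposition per iteration, these methods spend $\Omega(T\sqrt\kappa)$ operations on this instance. Algorithm 2 spends $\widetilde O(T+d\sqrt{T\kappa})$.

## 8 Conclusion

A joint bound on the eigenvalues of the dual iterates allows rank-one updates to replace most eigendecompositions in PDSCE. The resulting randomized method lowers the worst-case cost from $\widetilde O(d^3\sqrt\kappa)$ to $\widetilde O(d^3+d^{2.5}\sqrt\kappa)$. The result is theoretical. The constants are large and unoptimized, and we have neither run experiments nor analyzed rounding errors.

## Appendix

Below, $\|\cdot\|$ denotes the Frobenius norm of a matrix or the Euclidean norm of a vector.

### A. Proof of Lemma 1

Let $\sigma=\lambda_d(S)\ge0$. For $\Gamma\ne0$, Weyl's inequality and $|\lambda_i(\Gamma)|\le\|\Gamma\|$ give

$$\lambda_i(\Gamma-S)_+\le(\lambda_i(\Gamma)-\sigma)_+\le|\lambda_i(\Gamma)|\,\big(1-\sigma/\|\Gamma\|\big)_+.$$

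Hence $\|(\Gamma-S)_+\|\le(\|\Gamma\|-\sigma)_+\le R$, which also holds for $\Gamma=0$. The first claim follows from $J_\tau(x)\le x_++\sqrt\tau$.

If $X$ and $Y$ have orthonormal eigenpairs $(x_i,v_i)$ and $(y_j,w_j)$, then for scalar functions $f,g$,

$$\operatorname{tr}\big(f(X)g(Y)\big)=\sum_{i,j}\langle v_i,w_j\rangle^2f(x_i)g(y_j). \tag{4}$$

Suppose $0\le c\le J_\tau'\le1$ on an interval containing both spectra. Expanding by (4) gives

$$\|J_\tau(X)-J_\tau(Y)\|\le\|X-Y\|,\qquad\langle J_\tau(X)-J_\tau(Y),X-Y\rangle\ge c\|X-Y\|^2.$$

The function $J_\tau$ is convex, with

$$J_\tau'(-y)=\big(1+J_\tau(y)^2/\tau\big)^{-1}\in(0,1). \tag{5}$$

This proves the Lipschitz claim. On $\mathcal B$ we have $S-\Gamma\succeq-RI$, and $1+J_\tau(R)^2/\tau\le3+2R^2/\tau\le3\kappa$. So $c=1/(3\kappa)$ is admissible there, which proves strong concavity.

Finally, $\|W\|\le d\|W\|_\infty$ gives $\tau/\alpha=J_\tau(d\|W\|_\infty-\sigma)\ge R$, so $L\ge\kappa$. Also $\beta\ge\sqrt\tau$, so $\mu\le2$. ∎

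### B. Basic inequalities

In Sections B–E we take $\tau=1$. Let $\varphi(x)=x-\log(1+x)$. For $Z\succ0$ and $Z+D\succ0$, the Bregman divergence of $-\log\det$ is

$$B(Z+D,Z)=\operatorname{tr}\varphi\big(Z^{-1/2}DZ^{-1/2}\big).$$

Direct expansion gives

$$\Phi(\Gamma_Z,Z+D)=\Psi(Z)+\langle M,D\rangle+\tfrac12\|D\|^2+B(Z+D,Z). \tag{6}$$

The left side is at least $\Psi(Z+D)$ and at least $\psi(\Gamma_Z)$.

The matrix $\widehat Z=Z_{\widehat\Gamma}$ minimizes $\Psi$. The function $\Psi(Z)+\log\det Z=\frac12\operatorname{dist}(S+Z,\mathcal B)^2$ is convex and differentiable. Its gradient inequalities at $Z$ and at $\widehat Z$ give

$$G(Z)\le-\langle M,\widehat Z-Z\rangle-B(\widehat Z,Z),\qquad B(Z,\widehat Z)\le G(Z). \tag{7}$$

Let $r(Z)=\|(Z-I)_+\|$. This is the distance from $Z$ to $\{X\preceq I\}$, so it is $1$-Lipschitz. Since $\Phi(\Gamma_Z,\cdot)$ is $1$-strongly convex, $Z$ is within $\sqrt{2\Delta(Z)}$ of its minimizer $Z_{\Gamma_Z}$. Lemma 1 therefore yields

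$$r(Z)\le R+\sqrt{2\Delta(Z)},\qquad r(\widehat Z)\le R. \tag{8}$$

Finally, let $U$ be symmetric with $\|U\|_2\le\frac12$, and put $D=-KUK^\top$. We claim that $Z+D\succ0$ and

$$\Phi(\Gamma_Z,Z+D)\le\Psi(Z)-\langle A,U\rangle+\|U\|^2. \tag{9}$$

Let $E=Z^{-1/2}DZ^{-1/2}$. Since $K^\top K+K^\top Z^{-1}K=I$, we have $\|E\|_2\le\frac12$, so $Z+D\succ0$. In an eigenbasis of $K^\top K$, whose eigenvalues $p_i$ lie in $(0,1)$,

$$\|D\|^2+\|E\|^2=\sum_{i,j}\big(p_ip_j+(1-p_i)(1-p_j)\big)U_{ij}^2\le\|U\|^2.$$

As $\varphi(x)\le x^2$ for $|x|\le\frac12$, identity (6) gives (9).

### C. Proof of Lemma 2

Apply (9) with $U=\eta\xi\xi^\top$. The new matrix is positive definite, and $\Psi$ decreases by at least

$$\eta\,\xi^\top A\xi-\eta^2\ge\tfrac14\min\{|\xi^\top A\xi|,1\}^2.$$

Assume $a=a(Z)>0$. It remains to show that $|\xi^\top A\xi|\ge a/2$ with probability at least $3/16$.

Let $v$ be a unit eigenvector of $A$ with eigenvalue $\pm a$. Then $\mathbb E\langle v,\zeta\rangle^2=1$ and $\mathbb E\langle v,\zeta\rangle^4\le3$. By the Paley–Zygmund inequality, $|\langle v,\zeta\rangle|\ge\frac12$ with probability at least $3/16$. The ratios $\|A^{i+1}\zeta\|/\|A^i\zeta\|$ are nondecreasing by Cauchy–Schwarz, so on this event

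$$\|Ax\|\ge\big(\|A^p\zeta\|/\|\zeta\|\big)^{1/p}\ge a\,(2\sqrt d)^{-1/p}\ge a/2.$$

Moreover,

$$(x+y)^\top A(x+y)-(x-y)^\top A(x-y)=4\|Ax\|,\qquad\|x+y\|^2+\|x-y\|^2=4.$$

Hence $|\xi^\top A\xi|\ge\|Ax\|\ge a/2$. ∎

### D. Proof of Lemma 3

We drop the argument $Z$ from $G$, $\Delta$, and $a$. Take $K=(I+Z^{-1})^{-1/2}$, and put $D=\widehat Z-Z$.

**Case 1: $a\le1/16$.** Inequality (9) with $U=A/2$ gives $\|A\|^2\le4\Delta$. Let

$$H=Z^{1/2}MZ^{1/2}=(I+Z)^{1/2}A(I+Z)^{1/2}.$$

Work in an eigenbasis of $Z$, with eigenvalues $z_i$. By the AM–GM inequality and $(1+z)^2\le8+2(z-1)_+^2$,

$$\|H\|^2=\sum_{i,j}(1+z_i)(1+z_j)A_{ij}^2\le\sum_i(1+z_i)^2(A^2)_{ii}\le32\Delta+2a^2r(Z)^2. \tag{10}$$

Next write $E=Z^{-1/2}DZ^{-1/2}=\sum_i\delta_i\xi_i\xi_i^\top$, with $\xi_i$ orthonormal and $\delta_i>-1$. Put

$$c_i=\xi_i^\top H\xi_i,\qquad b_i=(1+\delta_i)\,\xi_i^\top Z\xi_i.$$

The $b_i$ are the diagonal entries, in the basis $(\xi_i)$, of $(I+E)^{1/2}Z(I+E)^{1/2}$. This matrix has the same spectrum as $Z^{1/2}(I+E)Z^{1/2}=\widehat Z$. Jensen's inequality and (8) give

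$$\sum_i(b_i-1)_+^2\le r(\widehat Z)^2\le R^2.$$

By (7), $G\le\sum_i\big(-\delta_ic_i-\varphi(\delta_i)\big)$. We bound each term.

If $\delta_i\le1$, then $\varphi(\delta_i)\ge\delta_i^2/4$, so the term is at most $c_i^2$.

If $\delta_i>1$, then $\varphi(\delta_i)\ge\delta_i/4$. Since $|c_i|\le a(1+\xi_i^\top Z\xi_i)$ and $a\le1/16$,

$$|\delta_ic_i|\le a(\delta_i+b_i)\le\delta_i/8+a(b_i-1)_+.$$

The term is therefore at most $a(b_i-1)_+-\frac18\le2a^2(b_i-1)_+^2$.

Summing and using (10) and (8), we obtain

$$G\le\|H\|^2+2a^2R^2\le32\Delta+2a^2(2R^2+4\Delta)+2a^2R^2\le33\Delta+6a^2R^2.$$

**Case 2: $a>1/16$.** Let $f(z)=\min\{z,1\}$. For $z,\hat z>0$,

$$\frac z{\hat z}-1-\log\frac z{\hat z}=\int_{\hat z}^z\frac{z-x}{x^2}\,dx\ge\tfrac12\big(f(z)-f(\hat z)\big)^2,$$

as one sees by keeping only the part of the integral with $x\le1$. By (4) and (7),

$$\|f(Z)-f(\widehat Z)\|^2\le2B(Z,\widehat Z)\le2G.$$

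Since $Z=f(Z)+(Z-I)_+$ and $\Delta\le G$, the bounds (8) give $\|D\|\le2\sqrt{2G}+2R$. Thus $\|D\|^2\le16G+8R^2$.

Apply (6) to $D/16$. Convexity of $B(\cdot,Z)$ and (7) yield

$$\Delta\ge\frac G{16}-\frac{\|D\|^2}{512}\ge\frac G{32}-\frac{R^2}{64}.$$

Hence $G\le32\Delta+R^2/2\le32\Delta+128R^2\min\{a,1\}^2$. ∎

### E. Proof of Theorem 4

Both claims are invariant under the rescaling. Condition on $\Gamma_t$. Let $Z_0=Z_{\Gamma_t},Z_1,\dots,Z_m$ be successive rank-one iterates, generated independently of $j$. Put $G_i=\mathbb EG(Z_i)$ and $\Delta_i=\mathbb E\Delta(Z_i)$.

Since $128\cdot\frac{256}3R^2\le m/2$, Lemmas 2 and 3 give $G_i\le G_0$ and

$$G_i\le33\Delta_i+\tfrac m2(G_i-G_{i+1}).$$

Because $\psi(\Gamma_{t+1})-\Phi^\star=G(Z_j)-\Delta(Z_j)$, averaging over $j$ gives

$$\mathbb E\psi(\Gamma_{t+1})-\Phi^\star=\frac1m\sum_{i<m}(G_i-\Delta_i)\le\frac{32}{33}G_0+\frac{G_0-G_m}{66}\le\frac{65}{66}\,G(Z_{\Gamma_t}). \tag{11}$$

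Now $G(Z_\Gamma)\le\psi(\Gamma)-\Phi^\star=h(\widehat\Gamma)-h(\Gamma)$, which proves the first claim.

For the second claim, $1$-strong convexity of $\Phi(\Gamma,\cdot)$ gives

$$\begin{aligned}
G(Z_\Gamma)&\le\Phi(\widehat\Gamma,Z_\Gamma)-\Phi(\widehat\Gamma,\widehat Z)\\
&=\Phi(\Gamma,Z_\Gamma)-\Phi(\Gamma,\widehat Z)+\langle\Gamma-\widehat\Gamma,Z_\Gamma-\widehat Z\rangle\\
&\le-\tfrac12\|Z_\Gamma-\widehat Z\|^2+\langle\Gamma-\widehat\Gamma,Z_\Gamma-\widehat Z\rangle\le\tfrac12\|\Gamma-\widehat\Gamma\|^2.
\end{aligned}$$

Use this in (11) for the first iteration, and use the first claim for the later ones. With Lemma 1, we get for $t\ge1$

$$\frac1{6\kappa}\mathbb E\|\Gamma_t-\widehat\Gamma\|^2\le\mathbb E\big[h(\widehat\Gamma)-h(\Gamma_t)\big]\le\frac12\Big(\frac{65}{66}\Big)^t\|\Gamma_0-\widehat\Gamma\|^2.$$

The case $t=0$ is trivial. ∎

### F. Proof of Theorem 5

Feasibility of $\Gamma_k$ and positive definiteness of $\Sigma_k$ hold by construction. The bound on $\|\Sigma_k-\widehat\Sigma\|$ follows from Lemma 1.

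**Step 1: the subproblems.** Completing the square shows that (1) with data $(S_k,W/Q,\tau/Q)$ has the solution

$$X_k^\circ=\arg\min_\Sigma\big\{F(\Sigma)+\tfrac{Q-1}2\|\Sigma-Y_k\|^2\big\}.$$

Let $\Theta_k^\circ$ be its dual solution, and write $J=J_{\tau/Q}$. Then $X_k^\circ=J(S_k-\Theta_k^\circ)$.

All $X_k$ and $V_k$ are positive semidefinite, so $S_k\succeq S/Q$. The condition number of each subproblem is therefore at most

$$\kappa':=1+\frac{R^2}{Q\tau}\le\min\{1+q,\kappa\}.$$

This gives the operation counts. Since $Q\le\kappa+1$, we also have $Q\kappa'\le2\kappa$.

Put $C=3\kappa'\sqrt{2Q}$. Then $12C/\theta\le102\kappa$, while the choice of $s$ gives $3\kappa(65/66)^s\le(102\kappa)^{-2}$. By Theorem 4, applied conditionally on the past,

$$\mathbb E\|\Theta_{k+1}-\Theta_k^\circ\|^2\le\Big(\frac\theta{12C}\Big)^2\,\mathbb E\|\Theta_k-\Theta_k^\circ\|^2. \tag{12}$$

**Step 2: the dual solutions.** Let $\widehat\Theta=\widehat\Gamma/Q$ and $\widehat S=(S+(Q-1)\widehat\Sigma)/Q$. From $S-\widehat\Gamma=\widehat\Sigma-\tau\widehat\Sigma^{-1}$ we get $J(\widehat S-\widehat\Theta)=\widehat\Sigma$.

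Put $D=\Theta_k^\circ-\widehat\Theta$. Optimality of $\Theta_k^\circ$ and of $\widehat\Gamma$ gives $\langle X_k^\circ,D\rangle\ge0\ge\langle\widehat\Sigma,D\rangle$. By Lemma 1,

$$\frac{\|D\|^2}{3\kappa'}\le\langle J(S_k-\widehat\Theta)-X_k^\circ,D\rangle\le\langle J(S_k-\widehat\Theta)-J(\widehat S-\widehat\Theta),D\rangle\le\|Y_k-\widehat\Sigma\|\,\|D\|.$$

Hence

$$\|\Theta_k^\circ-\widehat\Theta\|\le3\kappa'\|Y_k-\widehat\Sigma\|. \tag{13}$$

**Step 3: the potential.** This step is the standard potential argument for Nesterov's method, with an error term. Let $e$ be the Moreau envelope

$$e(Y)=\min_\Sigma\Big\{\frac{F(\Sigma)-F(\widehat\Sigma)}{Q-1}+\frac12\|\Sigma-Y\|^2\Big\}.$$

It is $1$-smooth, has minimum $0$ at $\widehat\Sigma$, and satisfies $\nabla e(Y_k)=Y_k-X_k^\circ$. Since $F$ is $1$-strongly convex, the conjugate of $e$ is $Q$-smooth, so $e$ is $\theta^2$-strongly convex. Define

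$$\mathcal E_k=e(X_k)+\tfrac{\theta^2}2\|V_k-\widehat\Sigma\|^2.$$

Both $X_k$ and $V_k$, and hence $Y_k$, lie within $\sqrt{2Q\mathcal E_k}$ of $\widehat\Sigma$. So (13) gives

$$\|\Theta_k^\circ-\widehat\Theta\|\le C\sqrt{\mathcal E_k}. \tag{14}$$

Let $g=\nabla e(Y_k)$ and $U=(1-\theta)V_k+\theta Y_k-\widehat\Sigma$. The definition of $Y_k$ gives

$$\theta U=(1-\theta)(Y_k-X_k)+\theta(Y_k-\widehat\Sigma).$$

We use, in turn, smoothness of $e$, strong convexity of $e$, and convexity of the squared norm:

$$\begin{aligned}
e(X_k^\circ)+\tfrac{\theta^2}2\|U-g/\theta\|^2&\le e(Y_k)-\langle g,\theta U\rangle+\tfrac{\theta^2}2\|U\|^2\\
&\le(1-\theta)e(X_k)-\tfrac{\theta^3}2\|Y_k-\widehat\Sigma\|^2+\tfrac{\theta^2}2\|U\|^2\\
&\le(1-\theta)\mathcal E_k.
\end{aligned}$$

Let $\varepsilon=\|X_{k+1}-X_k^\circ\|$, which is at most $\|\Theta_{k+1}-\Theta_k^\circ\|$. Smoothness and $\|\nabla e\|^2\le2e$ give

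$$\sqrt{e(X_{k+1})}\le\sqrt{e(X_k^\circ)}+\varepsilon/\sqrt2.$$

The projection $(\cdot)_+$ is nonexpansive and fixes $\widehat\Sigma$, so

$$\theta\|V_{k+1}-\widehat\Sigma\|\le\theta\|U-g/\theta\|+\varepsilon.$$

The triangle inequality in $\mathbb R^2$ now yields

$$\sqrt{\mathcal E_{k+1}}\le(1-\theta/2)\sqrt{\mathcal E_k}+\|\Theta_{k+1}-\Theta_k^\circ\|. \tag{15}$$

**Step 4: induction.** Write $[X]=(\mathbb E\|X\|^2)^{1/2}$ and $\delta_k=(1-\theta/4)^k\|\Gamma_0-\widehat\Gamma\|$. We show that

$$\big[\sqrt{\mathcal E_k}\,\big]\le\delta_k,\qquad[\Theta_k-\widehat\Theta]\le2C\delta_k.$$

Both hold at $k=0$, because $\mathcal E_0\le\|X_0-\widehat\Sigma\|^2\le\delta_0^2$ and $C\ge6$.

Suppose they hold at $k$. By (14), $[\Theta_k^\circ-\widehat\Theta]\le C\delta_k$, so $[\Theta_k-\Theta_k^\circ]\le3C\delta_k$. Then (12) gives $[\Theta_{k+1}-\Theta_k^\circ]\le\theta\delta_k/4$. By (15) and Minkowski's inequality,

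$$\big[\sqrt{\mathcal E_{k+1}}\,\big]\le\delta_{k+1},\qquad[\Theta_{k+1}-\widehat\Theta]\le(C+\tfrac14)\delta_k\le2C\delta_{k+1}.$$

This completes the induction. Finally, $[\Gamma_k-\widehat\Gamma]\le2QC\delta_k\le24\kappa^{3/2}\delta_k$, using $Q\kappa'\le2\kappa$ and $Q\le2\kappa$. ∎

### G. Proof of Corollary 6

By Theorem 5, it suffices to run $\lceil4\sqrt Q\ln(24\kappa^{3/2}/\epsilon)\rceil$ iterations. With $q=T/d^2$, each iteration costs $O(T\log2d\,\log2\kappa)$, and $T\sqrt Q\le\sqrt2\,T+d\sqrt{T\kappa}$. ∎

### H. Proof of Proposition 7

Write $d=4b$. Let $v=(\mathbf1_b,2\cdot\mathbf1_b)\in\mathbb R^{2b}$, let $c=\rho(d+2)+\sqrt\tau$, and take $S=\operatorname{diag}(cvv^\top,cvv^\top)$. Since $S$ is singular, $\kappa$ has the stated value.

Let $N=\rho(\mathbf1\mathbf1^\top-I)$ have size $2b$. Let $x$ be the largest eigenvalue of $N-cvv^\top$, with unit eigenvector $u$. The test vector $(2\cdot\mathbf1_b,-\mathbf1_b)$ is orthogonal to $v$ and shows that

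$$x\ge\rho(b/5-1)\ge\rho d/40\ge\rho.$$

For $0\le t\le t_0:=\rho/2$, define

$$\Gamma(t)=\begin{pmatrix}N&tuu^\top\\ tuu^\top&N\end{pmatrix}\in\mathcal B.$$

By (2), $\nabla h(\Gamma)=S-\Gamma+Z_\Gamma$, and Lemma 1 gives $\|Z_\Gamma\|_2\le\rho d+\sqrt\tau$. Every entry in the two diagonal blocks of $\nabla h(\Gamma(t))$ is therefore positive. A projected ascent step leaves these blocks of $\Gamma(t)$ unchanged.

The matrix $S-\Gamma(t)$ has eigenvectors $(u,\pm u)$ with eigenvalues $-x\mp t$, and it is block diagonal on their orthogonal complement. The off-diagonal block of $\nabla h(\Gamma(t))$ is thus

$$\tfrac12\big(J_\tau(-x-t)-J_\tau(-x+t)\big)uu^\top=-\chi(t)\,t\,uu^\top.$$

By (5), $0\le\chi(t)\le J_\tau'(-x/2)\le4\tau/x^2$. In particular, $\Gamma(0)$ is a fixed point of projected ascent, so $\widehat\Gamma=\Gamma(0)$.

Put $\nu=25600/(\kappa-1)$. Then $\eta_k\chi(t)\le\nu$, and $\nu k^2\le\frac12$ for all $k$ in the stated range. We may assume that this range contains $k=1$, so that $\nu\le\frac12$.

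Start from $\Gamma_0=\Gamma(t_0)$. We show by induction that, in this range, $\Gamma_k=\Gamma(t_k)$ with $0\le t_{k-1}-t_k\le k\nu t_0$. If this holds up to $k$, then

$$t_k\ge(1-\nu k^2)t_0\ge t_0/2.$$

Hence $y_k=t_k-\beta_k(t_{k-1}-t_k)$ lies in $[0,t_0]$, and $\Upsilon_k=\Gamma(y_k)$. It follows that $\Gamma_{k+1}=\Gamma(t_{k+1})$ with $t_{k+1}=(1-\eta_k\chi(y_k))y_k$, and

$$0\le t_k-t_{k+1}=\beta_k(t_{k-1}-t_k)+\eta_k\chi(y_k)y_k\le(k+1)\nu t_0.$$

The claim follows from $t_k\ge t_0/2$ and $\|\Gamma(t)-\widehat\Gamma\|=\sqrt2\,t$. ∎
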